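# An approximation scheme for overlapping correlation clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** In overlapping correlation clustering, each object joins at most $p$ clusters, and two objects are predicted to be similar if they share a cluster. The goal is to minimise disagreement with observed similarities. Already for $p=4$, no approximation ratio is achievable unless P = NP. We show that this barrier disappears when the output may have a larger, but still constant, overlap. For every fixed $p$ and $\varepsilon>0$, a deterministic polynomial-time algorithm comes within a factor $1+\varepsilon$ of the best clustering with overlap $p$ and $k$ clusters. It uses overlap $q$ and at most $qk$ clusters, where $q$ depends only on $p$ and $\varepsilon$. There is no additive error and no assumption on the data. The same guarantee follows for Boolean matrix factorization with sparse factors of any rank.

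## 1 Introduction

Correlation clustering (Bansal et al., 2004) is the problem of agnostically learning a partition from pairwise similarities. A partition is often too rigid: a person belongs to several communities, and a document has several topics. Bonchi et al. (2013) therefore introduced *overlapping correlation clustering*, in which each object receives a small set of labels. We study their set-intersection objective, which predicts that two objects are similar when they have a label in common.

Bonchi et al. proved NP-hardness and proposed a local search heuristic, leaving open whether the objective can be approximated. The difficulty appears even without noise, because recognising the data that have a perfect solution is NP-complete (Poljak et al., 1981). A general guarantee must therefore let the algorithm use more labels than its benchmark. With no limit the question is trivial, since each similar pair can have a private label. We ask whether a *constant* number of labels per object is enough, and prove that it is.

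The paper makes three contributions.

1. We give a bicriteria $(1+\varepsilon)$-approximation for every fixed overlap $p$, with arbitrary similarities in $[0,1]$ and any number of clusters $k$. For $p\ge2$ and unrestricted $k$, we know of no published constant-factor guarantee with bounded output overlap.
2. The case $p=1$ shows that constant overlap suffices to come within $1+\varepsilon$ of the best partition, although finding such a partition is NP-hard for small $\varepsilon$.
3. We obtain a bicriteria relative-error scheme for sparse Boolean matrix factorization whose running time is polynomial in the rank.

Sections 3 and 4 state the results and outline the arguments. The appendices contain the complete proofs.

## 2 Background and Preliminaries

The input is a set $V$ of $n$ objects and a symmetric rational similarity $s:V\times V\to[0,1]$, with $s(u,u)=1$.

**Definition 1 (Overlapping clustering).** A *clustering* $\mathcal C$ is a family of subsets of $V$. Its *overlap* is the largest number of clusters containing one object. Its cost is
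$$\operatorname{cost}(\mathcal C)=\sum_{\{u,v\},\,u\ne v}\big|s(u,v)-\mathbf 1[u\text{ and }v\text{ share a cluster}]\big| .$$
For integers $p,k\ge1$, let $\mathrm{OPT}_{p,k}$ be the least cost of a clustering with overlap at most $p$ and at most $k$ clusters.

With $p=1$ and $k=n$ this is ordinary correlation clustering. For binary similarities that problem is APX-hard (Charikar et al., 2005), and ratios below $1.39$ are known (García-Soriano and Schohn, 2026).

For overlapping clusters, the available methods include local search (Bonchi et al., 2013), simulated annealing (Li et al., 2017) and integer programming (Mashiach and Sharan, 2024). Fellows et al. (2009) study the complexity of editing to graphs whose maximal cliques have bounded overlap. Bentert et al. (2024) give a 7-approximation for a different objective, which charges for every additional membership.

The closest worst-case result is due to Chen et al. (2022). They write the problem as a symmetric Boolean factorization with exactly $p$ ones in each row of the factor. They keep $p$ and $k$ unchanged and obtain additive error $\varepsilon n^2$ in time $n^{O(p^2\log k/\varepsilon)}$. An additive bound says little when the data are sparse or nearly consistent. Our aim is error proportional to the optimum.

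We use one result from extremal set theory, the skew form of Bollobás's theorem.

**Theorem 1 (Frankl, 1982).** Let $A_1,B_1,\dots,A_t,B_t$ be sets of size at most $p$. Suppose that $A_i\cap B_i=\emptyset$ for all $i$, and that $A_j\cap B_i\neq\emptyset$ for all $j<i$. Then $t\le\binom{2p}{p}$.

**Definition 2 (Observed and benchmark relations).** Let $M=\{(u,v):s(u,v)\ge1/2\}$ and $N_u=\{v:(u,v)\in M\}$. For $X\subseteq V\times V$, let $z(X)=|X\setminus M|$ be its number of *zeros*.

For the analysis, fix an optimal clustering and add a singleton cluster for each unclustered object. Call the result $\mathcal C^*$. It has overlap at most $p$ and at most $k$ clusters that are not singletons. Put
$$M^*=\bigcup_{C\in\mathcal C^*}C\times C,\qquad N_u^*=\{v:(u,v)\in M^*\},\qquad e_u=|N_u\triangle N_u^*|,\qquad \omega=\sum_u e_u .$$

Each unordered pair on which $M$ and $M^*$ differ costs at least $1/2$. Hence
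$$\omega=|M\triangle M^*|\le4\,\mathrm{OPT}_{p,k}.\tag{1}$$
The algorithm does not know $\mathcal C^*$, $e$ or $\omega$.

**Definition 3 (Rectangles and load).** A *rectangle* is a set $A\times B\subseteq V\times V$, with *rows* $A$ and *columns* $B$. A family $\mathcal R$ of rectangles has *load* at most $K$ if each object is a row of at most $K$ members and a column of at most $K$ members. We write $[\mathcal R]$ for its union. For a clustering $\mathcal Q$, we write $[\mathcal Q]=\bigcup_{Q\in\mathcal Q}Q\times Q$.

A family of load at most $K$ satisfies
$$\sum_{R\in\mathcal R}|R\setminus M^*|\le\sum_{R\in\mathcal R}z(R)+K\omega.\tag{2}$$

For a vector $b$ indexed by $V$, we write $b(X)=\sum_{u\in X}b_u$. Subscripts on $O(\cdot)$ show what the hidden constant depends on. All such constants are computable.

## 3 Introducing the approximation scheme

**Theorem 2.** For every integer $p\ge1$ and every $\varepsilon\in(0,1)$, there are a constant $q=q(p,\varepsilon)$ and a deterministic algorithm with the following property. Given $s$ and $k$, it returns a clustering $\mathcal C$ with overlap at most $q$, at most $qk$ clusters, and
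$$\operatorname{cost}(\mathcal C)\le(1+\varepsilon)\,\mathrm{OPT}_{p,k}.$$
On inputs of length $\ell$, its running time is $O_{p,\varepsilon}(1)\cdot \ell^{O_p(1)}$.

*Proof sketch.* There are three stages.

1. We approximate $M$ by a bounded-load family of rectangles with error $O_p(\omega)$ (Proposition 1).
2. We turn this family into an *envelope*. This is a bounded-overlap clustering with $O_{p,\varepsilon}(\omega)$ zeros that misses at most $\varepsilon\omega$ of the benchmark's correct positive predictions (Proposition 2).
3. Inside the envelope, all but $O_{p,\varepsilon}(\omega)$ pairs can safely be predicted similar. On the remaining pairs, an additive approximation is already a relative one (Proposition 3).

The stages are assembled in Appendix D. ∎

### 3.1 The different relaxations

The overlap cannot in general be kept at $p$. Deciding whether a graph is the intersection graph of sets of size at most four is NP-complete (Poljak et al., 1981). For binary $s$, this is the question whether $\mathrm{OPT}_{4,4n}=0$. An algorithm with $q=p=4$ and any finite ratio would decide it.

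Removing $\varepsilon$ would solve approximate graph colouring. Given a graph $H$, set $s=0$ on its edges and $s=1/2$ on its non-edges. Add one object that has similarity $1$ to all the others. Every clustering pays $1/2$ per non-edge. Some clustering of overlap at most $q$ pays nothing else exactly when $H$ is $q$-colourable. Theorem 2 with $\varepsilon=0$ would thus colour every 3-colourable graph with a constant number of colours in polynomial time, which is conjectured to be impossible.

### 3.2 Sparse Boolean matrix factorization

Let $\circ$ denote the Boolean matrix product. A *$(p,k)$-factorization* is a product $U\circ W^{\mathsf T}$, where $U$ and $W$ are binary matrices with at most $k$ columns and at most $p$ ones in each row.

**Corollary 1.** Fix $p$ and $\varepsilon$, and let $q=3q(p+1,\varepsilon)$. Given a binary matrix $X$ and an integer $k$, one can compute in polynomial time a $(q,qk)$-factorization whose Hamming distance to $X$ is at most $1+\varepsilon$ times that of the best $(p,k)$-factorization.

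*Proof.* Let the objects be the rows and columns of $X$. Set $s=X_{ij}$ between row $i$ and column $j$, and set $s=1$ within each side. A $(p,k)$-factorization gives one cluster for each column of its factors. Adding the two sides as clusters gives overlap at most $p+1$, at most $k+2\le3k$ clusters, and cost equal to the factorization error.

Conversely, the membership vectors of any clustering give a factorization whose error is at most the cost of the clustering. Now apply Theorem 2. ∎

The approximation schemes of Ban et al. (2019) and Fomin et al. (2020) need neither sparsity nor extra rank, but their running times are at least exponential in $k$.

## 4 Computing the clustering

### 4.1 A rough cover by rectangles

**Proposition 1.** One can compute a family $\mathcal R_0$ of rectangles of load at most $K_0=O_p(1)$ such that
$$\sum_{R\in\mathcal R_0}z(R)\le K_0\omega\qquad\text{and}\qquad|M\setminus[\mathcal R_0]|\le K_0\omega .$$

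*Proof sketch.* A linear program covers $M$ fractionally by common neighbourhoods of a few objects. Independent rounding with bounded load could lose a constant fraction of $M$, which may be far more than $\omega$.

Instead, each pair intersects several samples from its fractional cover. Theorem 1 limits how often such an intersection can shrink substantially, so it stabilises up to noise. The noise level varies between objects. We therefore choose canonical representatives at all scales, and show that each intersection has only boundedly many. A pair is labelled by a representative that it produces with probability at least $1/2$. Each object then sees only boundedly many labels. ∎

The chains that control shrinkage are noisy versions of the semi-ladders of Fabiański et al. (2019). Seeking one output that recurs with constant probability is the idea of global stability (Bun et al., 2020). We also use local-ratio charging (Bar-Yehuda and Even, 1985), filtering (Lin and Vitter, 1992), and pivots in the spirit of Ailon et al. (2008).

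### 4.2 Envelopes

**Definition 4 (Envelope).** A *$(K,\varepsilon)$-envelope* is a clustering $\mathcal Q$ such that:

1. it has overlap at most $K$ and at most $Kk$ clusters;
2. $\sum_{Q\in\mathcal Q}z(Q\times Q)\le K\omega$;
3. at most $\varepsilon\omega$ off-diagonal pairs of $M\cap M^*$ lie outside $[\mathcal Q]$.

**Proposition 2.** One can compute a $(K,\varepsilon)$-envelope with $K=O_{p,\varepsilon}(1)$.

*Proof sketch.* We add rectangles that are dense in the part of $M$ missed by $\mathcal R_0$. We then split the sides of each rectangle into sets with few internal zeros, so that unions of these sets can serve as clusters. Finally, each benchmark cluster needs only boundedly many of our clusters. This lets us prune the family to size $O_{p,\varepsilon}(k)$. ∎

**Proposition 3.** Given a $(K,\varepsilon)$-envelope, one can replace each of its clusters by $O_{p,K,\varepsilon}(1)$ subsets of that cluster, so that the resulting clustering costs at most $\mathrm{OPT}_{p,k}+\frac52\varepsilon\omega$.

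*Proof sketch.* Sorting each cluster by numbers of zeros isolates a region of area $O_{p,K,\varepsilon}(\omega)$ in total. It contains almost all zeros of the envelope that the benchmark predicts correctly. We tile this region and optimise on each tile by weak regularity (Frieze and Kannan, 1999). A random colouring of $V$ converts the chosen rectangles into clusters at little cost. ∎

Reducing to an undecided region of size proportional to the optimum parallels the preclustering of Cohen-Addad et al. (2023) for partitions.

## 5 Conclusion

Overlapping correlation clustering admits an approximation scheme once the overlap and the number of clusters may grow by constant factors. The result holds for arbitrary similarities and carries over to sparse Boolean matrix factorization.

The constants are far from practical: our bound on $q$ is a tower of exponentials of fixed height in $p$ and $1/\varepsilon$. We do not know whether $q$ can be polynomial in these parameters. The Jaccard objective of Bonchi et al. is not treated here.

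## Appendix A: Proof of Proposition 1

The proof of Theorem 2 has the following structure.

```
Theorem 2
 ├─ Proposition 1 (rough cover):  Lemmas 1, 2, 3
 ├─ Proposition 2 (envelope):     Proposition 1 and Lemmas 4, 5, 6, 7
 └─ Proposition 3 (refinement):   Lemmas 4, 8, 9
```

Throughout, $h=\binom{2p}{p}+1$. For $P\subseteq V$, let $Z_P=\bigcap_{a\in P}N_a$. An empty intersection equals $V$.

### A.1 Chains and noise budgets

For $b\in\mathbb R_{\ge0}^V$, a *$b$-chain* is a sequence $u_1,\dots,u_h$ such that
$$\Big|\Big(\bigcap_{j<i}N_{u_j}\Big)\setminus N_{u_i}\Big|>\sum_{j\le i}b_{u_j}\qquad\text{for }i=1,\dots,h.$$

**Lemma 1.** If $b\ge e$, there is no $b$-chain. Moreover, one can compute an integer vector $r\ge0$ with $r(V)\le h\omega$ for which there is no $r$-chain.

*Proof.* Suppose that $b\ge e$ and that a $b$-chain exists. For each $i$, choose $v_i$ in the set on the left and outside $\bigcup_{j\le i}(N_{u_j}\triangle N^*_{u_j})$. In $\mathcal C^*$, the object $v_i$ shares a cluster with every $u_j$ for $j<i$, but not with $u_i$. The sets of clusters containing $u_i$ and $v_i$ then contradict Theorem 1.

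To compute $r$, start from $r=0$. While an $r$-chain exists, add one to $r$ on each of its members. The chain is not an $e$-chain, so some member has $r_u<e_u$. Each step therefore decreases $\sum_u\max(0,e_u-r_u)$ by at least one. There are at most $\omega$ steps. ∎

Fix this $r$. It need not dominate $e$.

**Lemma 2 (Pivots).** Let $b\ge e$, and let $X$ be a subset of a cluster of $\mathcal C^*$. There are sets $P(w)\subseteq X$ for $w\in X$, each of size less than $h$ and taking at most $h$ distinct values, such that:

1. $b_a\le b_w$ for all $a\in P(w)$;
2. $|Z_{P(w)}\setminus N_w|\le hb_w$ and $|X\setminus Z_{P(w)}|\le hb_w$;
3. at most $h\sqrt{b(X)}$ objects $w\in X$ have $w\notin Z_{P(w)}$.

*Proof.* Start with $P=\emptyset$ and scan $X$ in nondecreasing order of $b$. Add $w$ to $P$ if $|Z_P\setminus N_w|>hb_w$. Let $P(w)$ be the set just after $w$ is processed. If $h$ objects were added, they would form a $b$-chain. This gives the bounds on size and number, statement 1, and the first half of statement 2.

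Every $a\in X$ has $X\subseteq N_a^*$, so $|X\setminus N_a|\le e_a\le b_a$. This gives the second half of statement 2.

An object counted in statement 3 belongs to $Y_a=\{w\in X\setminus N_a:b_w\ge b_a\}$ for one of the fewer than $h$ pivots $a$. Each $w\in Y_a$ has $b_w\ge b_a\ge|Y_a|$. Hence $|Y_a|^2\le b(X)$. ∎

### A.2 Representatives at all scales

Let $m=h2^{4h}$. An *item* is a subset of $V$ of size at most $m$. For items, put
$$\bar r(P)=\max_{a\in P}r_a,\qquad\rho(P)=16mh\,\bar r(P),\qquad d(P,P')=|Z_P\triangle Z_{P'}|,$$
with $\bar r(\emptyset)=0$.

A *scale* is a number $\sigma\in\{0,1,2,4,8,\dots\}$. The graph $\Gamma_\sigma$ has as vertices the items with $\rho\le\sigma$, and joins two of them if $d\le\sigma$. For $\sigma\ge\rho(P)$, let $c_\sigma(P)$ be the item $c$ that minimises $|Z_c|+\rho(c)$ in the component of $P$. Ties are broken by one fixed order. We call the items $c_\sigma(P)$ the *representatives* of $P$.

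**Lemma 3.**

(a) If $P$ and $P'$ lie in one component of $\Gamma_\sigma$, then $|Z_P\setminus Z_{P'}|\le2^h\sigma$.

(b) Over all scales, each item has at most $L=h(h+5)$ representatives.

*Proof.* First, there are no items $P_1,\dots,P_h$ with
$$\Big|\Big(\bigcap_{j<i}Z_{P_j}\Big)\setminus Z_{P_i}\Big|>\frac1{16}\max_{j\le i}\rho(P_j)\qquad\text{for all }i.\tag{3}$$
Indeed, some $a_i\in P_i$ would be non-adjacent in $M$ to at least a $1/m$ fraction of the set on the left. That is more than $h\max_{j\le i}\bar r(P_j)$ objects, so $a_1,\dots,a_h$ would be an $r$-chain.

(a) Along a path from $P$ to $P'$, the function $f(T)=|Z_P\setminus Z_T|$ starts at zero and changes by at most $\sigma$ per step. Suppose that $f(P')>2^h\sigma$. For $i\le h$, let $P_i$ be the first item on the path with $f(P_i)>(2^i-1)\sigma$. Then $f(P_i)\le2^i\sigma$. The left side of (3) is at least
$$f(P_i)-\sum_{j<i}f(P_j)>(2^i-1)\sigma-(2^i-2)\sigma=\sigma .$$
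So (3) holds, a contradiction.

(b) Call a scale $\sigma\ge\max(4\rho(P),2)$ a *change* if $c_\sigma(P)\ne c_{\sigma/2}(P)$. Components grow with the scale. Thus, at a change, $c=c_\sigma(P)$ is not in the component of $P$ in $\Gamma_{\sigma/2}$. It follows that $d(P,c)+\rho(c)>\sigma/2$. By the minimality of $c$,
$$2|Z_P\setminus Z_c|=d(P,c)+|Z_P|-|Z_c|\ge d(P,c)+\rho(c)-\rho(P)>\sigma/4 .$$

Suppose there are more than $(h-1)(h+5)$ changes. Choose changes $\sigma_1,\dots,\sigma_h$ with $\sigma_{i+1}\ge2^{h+5}\sigma_i$, and put $P_i=c_{\sigma_i}(P)$. By (a), the left side of (3) exceeds
$$\sigma_i/8-2^h\sum_{j<i}\sigma_j\ge\sigma_i/16 .$$
Again (3) holds, a contradiction.

At most two scales lie in $[\rho(P),\max(4\rho(P),2))$. So $P$ has at most $(h-1)(h+5)+2\le L$ representatives. ∎

### A.3 Assembling the rough cover

**The linear program.** In the program, $P$ ranges over subsets of $V$ of size less than $h$. Put $\kappa(u,P)=\bar r(P)+|Z_P\setminus N_u|$. All variables are nonnegative.
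$$\begin{aligned}
\text{minimise}\quad&\sum_{u,P}\kappa(u,P)\,x_{uP}+\sum_{(u,v)\in M}\xi_{uv}\\
\text{subject to}\quad&\sum_Px_{wP}\le ph,\quad\sum_Py_{wP}\le ph&&\text{for }w\in V,\\
&y_{vP}=0&&\text{for }v\notin Z_P,\\
&f_{uvP}\le x_{uP},\quad f_{uvP}\le y_{vP},\quad\xi_{uv}+\sum_Pf_{uvP}\ge1&&\text{for }(u,v)\in M.
\end{aligned}$$

Its value is $O_p(\omega)$. To see this, apply Lemma 2 with $b=r+e$ to each $C\in\mathcal C^*$, obtaining sets $P_C(u)$. For each $u\in C$ and $P=P_C(u)$, set $x_{uP}=1$, and set $y_{vP}=1$ for all $v\in C\cap Z_P$. Set all other $x$ and $y$ variables to zero, and take $f_{uvP}=\min(x_{uP},y_{vP})$.

The constraints on $x$ and $y$ hold, and $\kappa(u,P_C(u))\le(h+1)b_u$. We need $\xi_{uv}=1$ only on $M\setminus M^*$ and on at most $phb_u$ further pairs in each row $u$. Since $b(V)\le(h+1)\omega$, the bound follows.

**Filtering.** Take an optimal solution. Let
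$$\beta_u=\Big\lfloor4\sum_P\kappa(u,P)x_{uP}\Big\rfloor,$$
and let $\sigma_u$ be the least scale that is at least $16mh\beta_u$. Then $\sigma_u\le32mh\beta_u$, so $\sum_u(\beta_u+\sigma_u)=O_p(\omega)$.

Call $(u,v)\in M$ *good* if $\xi_{uv}\le1/2$. Only $O_p(\omega)$ pairs of $M$ are not good.

Since $\kappa$ is integer valued, Markov's inequality shows that the sets with $\kappa(u,P)>\beta_u$ have $x_u$-mass at most $1/4$. For a good pair, restrict $f_{uv\cdot}$ to the other sets and normalise it. This gives a distribution $\mu$ with
$$\mu(P)\le4\min(x_{uP},y_{vP}).\tag{4}$$
Every $P$ in its support has $v\in Z_P$ and $\kappa(u,P)\le\beta_u$.

**A stable label for each good pair.** Draw $2^{4h}$ independent sets from $\mu$, and let $T_j$ be the union of the first $2^j$. Each $T_j$ is an item, and
$$\rho(T_j)\le\sigma_u,\qquad v\in Z_{T_j},\qquad|Z_{T_j}\setminus N_u|\le\beta_u .\tag{5}$$

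Say that step $j\in\{0,\dots,4h-1\}$ *drops* if some $a\in T_{j+1}$ has $|Z_{T_j}\setminus N_a|>h\beta_u$. Every sampled object has $r_a\le\beta_u$, so the witnesses of $h$ drops would form an $r$-chain. Hence some step $j$ drops with probability less than $1/4$.

For this $j$, write $T_{j+1}=T\cup T'$, where $T=T_j$ and $T'$ is an independent copy of $T$. If the step does not drop, then $|Z_T\setminus Z_{T'}|\le mh\beta_u$. By symmetry and a union bound, $d(T,T')\le2mh\beta_u\le\sigma_u$ with probability at least $1/2$. In that event, $c_{\sigma_u}(T)=c_{\sigma_u}(T')$.

The largest probability in a distribution is at least its collision probability. So there is an item $c(u,v)$ with
$$\Pr[c_{\sigma_u}(T)=c(u,v)]\ge1/2.\tag{6}$$
The algorithm finds a step $j$ and an item $c(u,v)$ satisfying (6) by enumerating the $n^{O_p(1)}$ outcomes.

**The rectangles.** Let $\mathcal R_0$ consist of the nonempty rectangles
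$$R_c=\{u:c(u,v)=c\text{ for some }v\}\times\{v\in Z_c:c(u,v)=c\text{ for some }u\}.$$
For each object $w$, define a measure on items by
$$\nu_w(P)=\sum_{j<4h}\ \sum_{P_1\cup\dots\cup P_{2^j}=P}\Big(\prod_i4x_{wP_i}+\prod_i4y_{wP_i}\Big),$$
where the inner sum is over ordered tuples. Its total mass is at most $\Lambda=8h(4ph)^{2^{4h}}$. By (4), the law of $T$ for a good pair $(u,v)$ is pointwise at most $\nu_u$, and also pointwise at most $\nu_v$.

*Load.* Suppose that $w$ is a row or a column of $R_c$. By (6), the items having $c$ as a representative have $\nu_w$-mass at least $1/2$. By Lemma 3(b), this holds for at most $2L\Lambda$ items $c$.

*Zeros.* Let $u$ be a row of $R_c$, and take an outcome $T$ with $c_{\sigma_u}(T)=c$. By Lemma 3(a) and (5), this row has at most
$$|Z_c\setminus N_u|\le|Z_c\setminus Z_T|+|Z_T\setminus N_u|\le2^h\sigma_u+\beta_u$$
zeros. Together with the load bound, this gives $\sum_cz(R_c)=O_p(\omega)$.

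*Coverage.* If a good pair $(u,v)$ is uncovered, then $v\notin Z_{c(u,v)}$. By (5) and (6),
$$\frac12\le\sum_{P:\,\rho(P)\le\sigma_u}\nu_u(P)\,\mathbf 1\big[v\in Z_P\setminus Z_{c_{\sigma_u}(P)}\big].$$
Sum over $v$ and use Lemma 3(a). Row $u$ has at most $2^{h+1}\Lambda\sigma_u$ uncovered good pairs. Therefore $|M\setminus[\mathcal R_0]|=O_p(\omega)$. ∎

## Appendix B: Proof of Proposition 2

### B.1 Covering the residual pairs

The first lemma is the standard random colouring argument for disjoint sets.

**Lemma 4.** Suppose that $\mathcal R$ has load at most an integer $K$. Then there is a random rectangle $W$ such that, for all $u,v$,
$$\Pr[(u,v)\in W]=4^{-K}\,\mathbf 1\big[(u,v)\notin[\mathcal R]\big].$$

*Proof.* Give each row the labels of the rectangles in which it is a row, and pad with fresh labels until it has exactly $K$. Do the same for each column, with separate fresh labels. Colour all labels red or blue, independently and uniformly. Let $W$ be the product of the all-red rows and the all-blue columns.

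A pair with a shared label is never in $W$. Any other pair is in $W$ with probability $2^{-2K}$. ∎

For $F\subseteq V\times V$, let $d^+_w$ and $d^-_w$ count the pairs of $F$ in row $w$ and in column $w$.

**Lemma 5.** Let $F\subseteq V\times V$, $\alpha\in(0,1)$ and $\delta=\alpha^6/256$. One can compute a family of rectangles of load at most $1/\delta$ and total area at most $|F|/\delta$ with the following property. The uncovered part $F'$ of $F$ satisfies
$$|F'\cap W|\le\alpha\big(|W|+d^+(A)+d^-(B)\big)\qquad\text{for every rectangle }W=A\times B .$$

*Proof.* We maintain the uncovered set $F'$. Degrees always refer to the original $F$.

For $(u,v)\in F$, consider nonempty rectangles $A'\times B'$ with $A'\times\{v\}\subseteq F$ and $\{u\}\times B'\subseteq F$. Call such a rectangle *useful* if, inside it:

- each row $w$ has at least $\delta\max(d_w^+,d_u^+)$ pairs of $F'$;
- each column $w$ has at least $\delta\max(d_w^-,d_v^-)$ pairs of $F'$.

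For a given $(u,v)$, start from the largest allowed rectangle and repeatedly delete violating rows and columns. This finds a useful rectangle whenever one exists. Add useful rectangles until none remains.

Each time $w$ is used as a row, at least $\delta d_w^+>0$ new pairs in its row are covered. The same holds for columns, so the load is at most $1/\delta$. Since $|B'|\le d_u^+$, at least a $\delta$ fraction of each added rectangle consists of newly covered pairs. This bounds the total area.

Suppose that $W$ violates the conclusion at termination. Then $|F'\cap W|>\alpha|W|$, and both $d^+(A)$ and $d^-(B)$ are less than $|W|/\alpha$. Delete the rows with $d^+_w>4|B|/\alpha^2$ and the columns with $d^-_w>4|A|/\alpha^2$. This removes at most an $\alpha/4$ fraction of each side. So a set $F''\subseteq F'\cap W$ of size at least $\alpha|W|/2$ remains.

By two applications of Cauchy–Schwarz, at least $(\alpha/2)^4|W|^2$ quadruples $(u,u',v,v')$ satisfy $\{u,u'\}\times\{v,v'\}\subseteq F''$. Hence, for some $(u,v)\in F''$, the rectangle
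$$\{u':(u',v)\in F''\}\times\{v':(u,v')\in F''\}$$
contains at least $\alpha^4|W|/16$ pairs of $F'$. Repeatedly deleting its violating rows and columns removes at most $8\delta|W|/\alpha^2=\alpha^4|W|/32$ of them. A useful rectangle survives, a contradiction. ∎

### B.2 From rectangles to clusters

**Lemma 6.** Let $R=A\times B$ be nonempty and let $\alpha\in(0,1)$. Put $\lambda=h+p^2h^2$ and $\Psi=|R\setminus M^*|+\lambda e(A)$. One can compute a partition $A=A_0\cup A_1\cup\dots\cup A_t$, with $t=O_p(1/\alpha)$, such that
$$\sum_{i\ge1}z(A_i\times A_i)\le\Psi/\alpha\qquad\text{and}\qquad|M^*\cap(A_0\times B)|\le2\alpha\Psi .$$

*Proof.* Give each $w\in A$ an initial *price* of $|B|$. A *move* consists of at most $ph$ sets $P\subseteq V$ of size less than $h$, together with one set $Y\subseteq A$.

- Each $P$ offers every $w\in A\cap Z_P$ the price $\alpha|Z_P\setminus N_w|$.
- The set $Y$ offers each of its members the price $\alpha|Y|$.

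An object accepts its lowest offer if that offer is below its current price. A move that minimises the resulting total price can be found in time $n^{O_p(1)}$. We enumerate the sets $P$ and the size of $Y$, and fill $Y$ with the objects that are most expensive after the offers of the sets $P$.

Let $\Phi_j$ be the total price after $j$ successive best moves. Take the first $j\ge1$ with $\Phi_j-\Phi_{j+1}\le\alpha\Phi_1$. Then $j\le\lceil1/\alpha\rceil$. After these $j$ moves, let $A_0$ contain the objects that have accepted no offer. Group the others by the set whose offer they last accepted.

The number of zeros in the row of an object, within its group, is at most its price divided by $\alpha$. Hence $\sum_{i\ge1}z(A_i\times A_i)\le\Phi_1/\alpha$.

Now fix $v\in B$. Partition $A\cap N_v^*$ into at most $p$ subsets of benchmark clusters, and apply Lemma 2 to each with $b=e$. Let $Y$ collect the exceptional objects of statement 3, so that $|Y|^2\le p^2h^2e(A)$. Together with the pivot sets, this is a move. It offers a price to every member of $A\cap N_v^*$, and the lowest offers to these members total at most $\alpha\lambda e(A)$.

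Comparing this move with move $1$ and with move $j+1$ gives
$$\Phi_1\le|B|\,|A\setminus N_v^*|+\alpha\lambda e(A),\qquad|B|\,|A_0\cap N_v^*|-\alpha\lambda e(A)\le\alpha\Phi_1 .$$
Average both inequalities over $v\in B$. The first gives $\Phi_1\le\Psi$. The second then gives $|M^*\cap(A_0\times B)|\le2\alpha\Psi$. ∎

### B.3 Bounding the number of clusters

**Lemma 7.** Let $\mathcal Q$ have overlap at most $K$, let $C\subseteq V$, and let $\alpha\in(0,1)$. Some subfamily $\mathcal Q'\subseteq\mathcal Q$ of size $O_{K,\alpha}(1)$ satisfies
$$\big|(C\times C)\cap([\mathcal Q]\setminus[\mathcal Q'])\big|\le\alpha\,\big|(C\times C)\setminus[\mathcal Q]\big| .$$

*Proof.* We first prove a claim by induction on $j$. Let $W=A\times B$ have $\tau$ pairs outside $[\mathcal Q]$. Suppose each column lies in at most $j$ members of $\mathcal Q$ that meet $A$. The claim is that $W$ has a partition into $O_{K,j}(1)$ rectangles of two kinds: rectangles contained in some $Q\times Q$, and *leftover* rectangles of total area at most $(j+1)\tau$.

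If $j=0$ or $W$ is empty, declare $W$ leftover. Otherwise choose a row $u$ with the fewest pairs outside $[\mathcal Q]$, and let $B_0$ be the set of columns of those pairs. Declare $A\times B_0$ leftover. Its area is at most $\tau$.

Partition $B\setminus B_0$ into at most $K$ sets $B_Q\subseteq Q$, indexed by the clusters $Q$ containing $u$. The rectangle $(A\cap Q)\times B_Q$ lies in $Q\times Q$. The induction hypothesis with $j-1$ applies to $(A\setminus Q)\times B_Q$. These last rectangles are disjoint, so their leftover areas total at most $j\tau$. This proves the claim.

Apply the claim to $C\times C$ with $j=K$, and put $\theta=\alpha/(K(K+1))$. For each rectangle of the first kind, put one cluster that covers it in $\mathcal Q'$. For each nonempty leftover rectangle, add the at most $K/\theta$ clusters that contain at least a $\theta$ fraction of its columns.

In each row of a leftover rectangle, the other clusters cover at most a $K\theta$ fraction of the pairs. The total loss is at most $K\theta(K+1)\tau=\alpha\tau$. ∎

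### B.4 Assembling the envelope

Each step below chooses its own $\alpha$, after the constants of the preceding steps are fixed.

**Step 1: extend the cover.** Take $\mathcal R_0$ from Proposition 1, with $K_0$ an integer. Apply Lemma 5 to $F=M\setminus[\mathcal R_0]$, and let $\mathcal R$ be the union of the two families.

Let $W$ be the random rectangle of Lemma 4 for $\mathcal R_0$. Apply the conclusion of Lemma 5 to $W\cap(C\times C)$, sum over $C\in\mathcal C^*$, and take expectations:
$$4^{-K_0}|F'\cap M^*|\le\alpha\big(p\,|M^*\setminus[\mathcal R_0]|+2p|F|\big)\le\alpha p(3K_0+1)\omega .$$
Choose $\alpha$ so that $|F'\cap M^*|\le\varepsilon\omega/3$. The family $\mathcal R$ has load $O_{p,\varepsilon}(1)$, and $\sum_{R\in\mathcal R}z(R)=O_{p,\varepsilon}(\omega)$.

**Step 2: form clusters.** Apply Lemma 6 to each $R=A\times B\in\mathcal R$ and to its transpose. This gives parts $A_i$ and $B_j$. By (2), the load bound and the symmetry of $M^*$, the quantities $\Psi$ sum to $O_{p,\varepsilon}(\omega)$. This bound does not depend on the new $\alpha$. Choose $\alpha$ so that the rectangles $A_0\times B$ and $A\times B_0$ contain at most $\varepsilon\omega/3$ pairs of $M^*$ in total.

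Let $\mathcal Q$ consist of the sets $A_i\cup B_j$ with $i,j\ge1$, for each $R\in\mathcal R$. Such a set $Q$ satisfies
$$z(Q\times Q)\le z(A_i\times A_i)+z(B_j\times B_j)+2z(R).$$
So, for some $K'=O_{p,\varepsilon}(1)$, the family $\mathcal Q$ has overlap at most $K'$ and $\sum_Qz(Q\times Q)\le K'\omega$. It misses at most $2\varepsilon\omega/3$ pairs of $M\cap M^*$, diagonal pairs included.

**Step 3: prune.** We have $\sum_{C\in\mathcal C^*}|(C\times C)\setminus[\mathcal Q]|\le2p\omega$. Apply Lemma 7 with $\alpha=\varepsilon/(12p)$ to the at most $k$ benchmark clusters that are not singletons. The union $\mathcal Q^*$ of the resulting subfamilies has size at most a known bound $k_1=O_{p,\varepsilon}(k)$. It misses at most $5\varepsilon\omega/6$ off-diagonal pairs of $M\cap M^*$, and hence at most $2\omega$ off-diagonal pairs of $M$.

We do not know $\mathcal Q^*$, but its existence shows that the following linear program has value at most $2\omega$:
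$$\text{minimise}\sum_{(u,v)\in M,\,u\ne v}\max\Big(0,\,1-\sum_{Q\ni u,v}y_Q\Big)\qquad\text{subject to}\quad y\ge0,\quad\sum_Qy_Q\le k_1 .$$
Solve it and keep the at most $2K'k_1$ sets with $y_Q\ge1/(2K')$. Every missed pair contributes at least $1/2$ to the objective. So at most $4\omega$ off-diagonal pairs of $M$ are missed.

Next perform $\lceil24k_1/\varepsilon\rceil$ greedy steps. Each adds the member of $\mathcal Q$ that covers the most missed off-diagonal pairs of $M$. The gains are nonincreasing and sum to at most $4\omega$. Afterwards, no member covers more than $\varepsilon\omega/(6k_1)$ missed pairs, so $\mathcal Q^*$ covers at most $\varepsilon\omega/6$ of them.

The kept family therefore misses at most $\varepsilon\omega$ off-diagonal pairs of $M\cap M^*$. It has $O_{p,\varepsilon}(k)$ members and inherits the other bounds from $\mathcal Q$. ∎

## Appendix C: Proof of Proposition 3

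### C.1 Safe and open cells

**Lemma 8.** Let $Q\subseteq V$, $\zeta=z(Q\times Q)$ and $\gamma\in(0,1)$. One can partition $Q\times Q$ into at most $9/\gamma^2$ rectangles, called *cells*, and mark each as *safe* or *open*, so that:

1. the open cells have total area at most $9\zeta/\gamma^5$;
2. the union $D_Q$ of the safe cells satisfies $z(W\cap D_Q)\le2\gamma(|W|+\zeta)$ for every rectangle $W\subseteq Q\times Q$.

*Proof.* Put $g_u=|Q\setminus N_u|$, so that $g(Q)=\zeta$. Sort $Q$ by nonincreasing $g$ and cut it into consecutive blocks. Each block is the longest next run of weight at most $\gamma\zeta$, or a single object if that run is empty. Two consecutive blocks together weigh more than $\gamma\zeta$, so there are at most $3/\gamma$ blocks.

The cells are the products of two blocks. A cell is open if its area is at most $\zeta/\gamma^3$. This gives statement 1.

Let $W=A\times B$. Statement 2 is immediate if $\zeta=0$ or $|W|\le\gamma\zeta$. Otherwise put
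$$A^+=\{u\in Q:g_u>\gamma|B|\},\qquad B^+=\{v\in Q:g_v>\gamma|A|\}.$$
At most $2\gamma|W|$ zeros of $W$ lie outside $A^+\times B^+$. Moreover,
$$|A^+|\,|B^+|\le\frac{\zeta^2}{\gamma^2|W|}\le\frac{\zeta}{\gamma^3},$$
so every cell contained in $A^+\times B^+$ is open.

Both $A^+$ and $B^+$ are prefixes of the order, so each of them splits at most one block. A split block is not a singleton, and therefore weighs at most $\gamma\zeta$. Thus the safe cells contain at most $2\gamma\zeta$ zeros of $A^+\times B^+$. ∎

### C.2 Weak regularity

The next lemma is due to Frieze and Kannan (1999). We include a standard argument showing that the construction can be deterministic.

**Lemma 9.** Given a rectangle $R$ and $\delta\in(0,1)$, one can partition its rows and its columns into $O_\delta(1)$ parts with the following property. If $\bar s$ is obtained by averaging $s$ over each product of parts, then
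$$\Big|\sum_W(s-\bar s)\Big|\le\delta|R|\qquad\text{for every rectangle }W\subseteq R .$$

*Proof.* Start from the trivial partitions. The matrix $\Delta=s-\bar s$ on $R$ has entries in $[-1,1]$. If some $W$ violates the bound, two applications of Cauchy–Schwarz give
$$\sum_{u,u',v,v'}\Delta_{uv}\Delta_{u'v}\Delta_{uv'}\Delta_{u'v'}\ge\delta^4|R|^2 .$$
So some $(u,v)$ has $\big|\sum_{u',v'}\Delta_{u'v}\Delta_{u'v'}\Delta_{uv'}\big|\ge\delta^4|R|$.

While such a pair exists, view this sum as the bilinear form of $\Delta$ evaluated at the vectors $\Delta_{\cdot v}$ and $\Delta_{u\cdot}$. Replace these vectors in turn by sign vectors, without decreasing the absolute value. One of the four rectangles defined by the signs has $|\sum\Delta|\ge\delta^4|R|/4$.

Refining the partitions by this rectangle increases $\sum_R\bar s^2$ by at least $\delta^8|R|/16$. Since $\sum_R\bar s^2\le|R|$, there are at most $16/\delta^8$ rounds. ∎

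### C.3 Assembling the clustering

Let $\mathcal Q$ be the envelope. In this subsection, constants may depend on $p$, $K$ and $\varepsilon$. Let $W$ be the random rectangle of Lemma 4 for the benchmark, so that
$$\mathbf 1_{M^*}=1-4^p\,\mathbb E\,\mathbf 1_W.\tag{7}$$

**Step 1: accept the safe cells.** Apply Lemma 8 to every $Q\in\mathcal Q$, and put $D=\bigcup_QD_Q$. Use statement 2 on $W\cap(Q\times Q)$, take expectations, and sum over $Q$. By (2) and (7),
$$|D\setminus(M\cup M^*)|\le2\gamma\sum_Q\big(|(Q\times Q)\setminus M^*|+4^pz(Q\times Q)\big)\le2\gamma(2+4^p)K\omega .$$
Choose $\gamma$ so that this is at most $\varepsilon\omega$. For some constant $K_1$, the family of all cells has load at most $K_1$, and $|[\mathcal Q]\setminus D|\le K_1\omega$.

**Step 2: tile the open region.** Order all cells, with the safe cells first. Give each cell an independent uniform hash value in $\{1,\dots,H\}$.

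Consider an open cell $R$. The *type* of a row $u$ of $R$ is the set of hash values of the earlier cells that have $u$ as a row. Column types are defined in the same way. A *tile* of $R$ is the product of all rows of one type and all columns of a disjoint type.

There are at most $4^H$ tiles per cell, and a tile meets no earlier cell. So the tiles are pairwise disjoint and lie in $[\mathcal Q]\setminus D$.

Take $(u,v)\in[\mathcal Q]\setminus D$, and let $R$ be the first cell containing it. This cell is open. No earlier cell has both $u$ as a row and $v$ as a column. Hence $(u,v)$ lies in a tile of $R$ unless one of at most $K_1^2$ pairs of distinct cells has a hash collision.

With $H=\lceil K_1^3/\varepsilon\rceil$, the expected number of these collisions, summed over all $(u,v)$, is at most $\varepsilon\omega$. By the method of conditional expectations, we find hash values for which the tiles miss at most $\varepsilon\omega$ pairs of $[\mathcal Q]\setminus D$.

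**Step 3: optimise on the tiles.** Apply Lemma 9 to every tile, with $\delta=\varepsilon/(2\cdot4^pK_1)$. Let $\mathcal S$ consist of the safe cells and of the products of parts on which $\bar s\ge1/2$. Put $S=[\mathcal S]$.

For $X\subseteq V\times V$, let $\operatorname{err}(X)=\sum_{u\ne v}|s(u,v)-\mathbf 1_X(u,v)|$, where the sum is over ordered pairs. Then $\operatorname{err}(M^*)=2\,\mathrm{OPT}_{p,k}$, and
$$\operatorname{err}(S)-\operatorname{err}(M^*)=\sum_{u\ne v}(1-2s)(\mathbf 1_S-\mathbf 1_{M^*}).$$
On the diagonal the summand is nonnegative, so diagonal pairs may be included in an upper bound. We bound the sum on three regions.

- *On $D$.* The summand is at most $1$, and it is positive only outside $M\cup M^*$. By Step 1, this region contributes at most $\varepsilon\omega$.
- *Outside $D$ and the tiles.* The summand is at most $1$, and it is positive only on $M\cap M^*$. By Definition 4 and Step 2, this region contributes at most $2\varepsilon\omega$.
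- *On a tile $R$.* The set $S$ is constant on each product of parts and is optimal for $\bar s$. So
$$\sum_R(1-2s)\mathbf 1_S=\sum_R(1-2\bar s)\mathbf 1_S\le\sum_R(1-2\bar s)\mathbf 1_{M^*}.$$
By (7) and $\sum_R(s-\bar s)=0$, the tile contributes at most
$$2\sum_R(s-\bar s)\mathbf 1_{M^*}=-2\cdot4^p\,\mathbb E\sum_{W\cap R}(s-\bar s)\le2\cdot4^p\delta|R| .$$
The tiles have total area at most $K_1\omega$, so together they contribute at most $\varepsilon\omega$.

Therefore
$$\operatorname{err}(S)\le2\,\mathrm{OPT}_{p,k}+4\varepsilon\omega.\tag{8}$$

**Step 4: return to clusters.** Let $t=\lceil K/\varepsilon\rceil$, and choose a uniformly random colouring $\chi:V\to\{1,\dots,t\}$. For every $A\times B\in\mathcal S$ and all colours $i\le j$, output the cluster
$$\big(A\cap\chi^{-1}(i)\big)\cup\big(B\cap\chi^{-1}(j)\big).$$
Each $Q\in\mathcal Q$ gives rise to boundedly many clusters, all contained in $Q$.

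If $\chi(u)<\chi(v)$, then $u$ and $v$ share a cluster exactly when $(u,v)\in S$. Compare the output with an ideal rule that orders each pair by colour, breaks ties by a fair coin, and predicts similarity if the ordered pair lies in $S$. Both orders are equally likely, so the ideal rule has expected cost $\operatorname{err}(S)/2$.

The output differs from the ideal rule only on ties. Because we include the clusters with $i=j$, it differs only by making additional positive predictions, and these lie inside $[\mathcal Q]$. Such a prediction raises the cost only outside $M$, and then by at most $1$. There are at most $K\omega/2$ unordered pairs in $[\mathcal Q]\setminus M$, and each is tied with probability $1/t$.

By (8), the expected cost of the output is at most
$$\mathrm{OPT}_{p,k}+2\varepsilon\omega+\varepsilon\omega/2 .$$
Each term of the cost depends on only two colours. The method of conditional expectations therefore finds a colouring that meets this bound. ∎

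## Appendix D: Assembling the proof of Theorem 2

Apply Propositions 2 and 3 with $\varepsilon/10$ in place of $\varepsilon$. The output has overlap $O_{p,\varepsilon}(1)$ and $O_{p,\varepsilon}(k)$ clusters. By (1), its cost is at most
$$\mathrm{OPT}_{p,k}+\frac{\varepsilon}{4}\,\omega\le(1+\varepsilon)\,\mathrm{OPT}_{p,k}.$$

The enumerations in Appendix A and Lemma 6 range over $n^{O_p(1)}$ possibilities, and the first linear program has size $n^{O_p(1)}$. Each rectangle or cluster family has bounded load, so it has $O_{p,\varepsilon}(n)$ nonempty members. All remaining steps take polynomial time, up to a factor depending only on $p$ and $\varepsilon$. This gives the stated running time. ∎
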